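\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\parhead}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\avg}{\overline{v}}

\begin{document}

\title{Fault-Tolerant Aggregation:\\ A Short Convergence Proof for MDFU}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\defn{Mass-Distribution with Flow-Updating} (MDFU) is a protocol of Almeida, Baquero, Farach-Colton, Jesus, and Mosteiro for averaging in a static, connected, symmetric network that loses each message independently with probability $f$. For nonnegative inputs and $f$ below a threshold that depends on the maximum degree, their main theorem bounds the number of rounds until the expected estimates enter a band around the average.

We give a short proof of that theorem, with the same constants. The expected estimates and the rescaled expected undelivered flows evolve by convex combinations, and one sum of squares shrinks by a fixed factor in each round. The only result quoted is Cheeger's inequality. The argument also gives the exact limit of the expected estimates, and a rate of convergence to it, for all real inputs and every $f<1$.

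\parhead{Keywords} Distributed averaging, Message loss, Conductance, Potential functions.
\end{abstract}

\section{Introduction}

The nodes of a network can average their input values without knowing its size or shape: each of them repeatedly hands a fraction of its current estimate to its neighbors. This method relies on the total being preserved, so a single lost message may spoil the outcome. Flow-Updating~\cite{JBA} avoids the problem by having neighbors exchange cumulative flows, so that a later message makes up for a lost one. Almeida, Baquero, Farach-Colton, Jesus, and Mosteiro~\cite{MDFU} combined the two techniques in the protocol MDFU.

Their main theorem~\cite[Theorem~2]{MDFU} concerns a network of $n$ nodes, with maximum degree $\Delta$ and conductance $\Phi$, whose inputs are nonnegative and have average $\avg$. Messages are lost independently with probability $f$, where $0<f\le 1/(3\ln(2\Delta e))$. For $0<\xi<1$, the theorem places every expected estimate in $[(1-\xi)(1-f)\avg,(1+\xi)\avg]$ from round $2\ln(n/\xi)/((1-q)\Phi^2)$ onwards, where $q$ is an explicit function of $f$ and $\Delta$.

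The proof in~\cite{MDFU} first bounds the mixing time without losses. It then splits the inputs into exponentially many particles, each following a random walk with delays. Two Chernoff bounds, for two ranges of $f$, and a union bound over the particles control the delays. The mixing bound is then transferred to the delayed walks, and a separate recurrence counts the particles waiting on edges.

\parhead{Our results}
We prove the same theorem (Theorem~\ref{thm:main} below) without particles, tail bounds, or comparison with a lossless execution. Since the claim is about expectations, we take expectations first. What remains is a deterministic averaging process (Lemma~\ref{lem:mean}), whose weighted variance decreases geometrically (Lemma~\ref{lem:decay}). The weighted mean of the process accounts for the bias, and the decay of its variance accounts for the time.

These two lemmas hold for all real inputs and all $0\le f<1$. They show that the expected estimates approach an explicit common limit, with error at most $\|\mathbf v\|_2\exp(-(1-f)^2\Phi^2r/2)$ after $r$ rounds, where $\mathbf v$ is the input vector (Theorem~\ref{thm:rate}). The theorem of~\cite{MDFU} follows by substitution, using nothing about $q$ except that $4f\le q<1$.

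\parhead{Roadmap}
Section~\ref{sec:prelim} fixes the setting and credits the ideas that we use. Section~\ref{sec:mdfu} recalls the protocol and contains the whole proof.

\section{Preliminaries}
\label{sec:prelim}

\parhead{Model}
We use the model of~\cite{MDFU}. The network is fixed and connected, with a set $V$ of $n\ge2$ \defn{nodes} that never fail. Its set $E$ of \defn{edges} consists of ordered pairs of distinct nodes, and contains $(j,i)$ whenever it contains $(i,j)$. We write $N_i$ for the set of neighbors of $i$, and put $D_{ij}=\max\{|N_i|,|N_j|\}$ and $\Delta=\max_i|N_i|$. In each synchronous \defn{round} one message is sent along each edge. It is lost with probability $f<1$, independently of all other losses.

\parhead{Problem}
Node $i$ has a real input $v_i$ and maintains an \defn{estimate} of $\avg=\sum_iv_i/n$. Its estimate after $r$ rounds is $e_i(r)$, with $e_i(0)=v_i$. We want to bound $\Ex(e_i(r))$, the expectation being over the message losses. For bounds relative to $\avg$ the inputs are taken to be nonnegative. This assumption is implicit in~\cite{MDFU}, where each input is a number of particles of a common value.

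\parhead{Previous Work}
The closest work is~\cite{MDFU} itself, and we know of no proof of its main theorem by other authors. We keep its idea of regarding undelivered flow as stored on the edges. The proof of its Lemma~2 follows the expected total of that flow, whereas we follow each edge separately.

Cumulative messages also appear in ratio consensus, under the name of running sums. Dom\'inguez-Garc\'ia, Hadjicostis, and Vaidya analyzed them through moment recurrences~\cite{DHV} and through an augmented network~\cite{VHD}. Our Lemma~\ref{lem:mean} is a first-moment recurrence of the kind used in~\cite{DHV}. In that analysis the share a node keeps for itself may also be dropped, which does not happen in MDFU. Su~\cite{Su} gave finite-time bounds for a variant of ratio consensus when the number of consecutive losses on a link is bounded. Gerencs\'er and Szemer\'edi~\cite{GS} bounded almost sure asymptotic rates in terms of Lyapunov exponents. For consensus with delays, Tsianos and Rabbat~\cite{TR} applied a Poincar\'e inequality to a chain with added delay nodes, and Atay~\cite{Atay} described how the limit depends on the mean delay.

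The method of Lemma~\ref{lem:decay}, bounding the variance lost in one step of a chain that need not be reversible, is due to Mihail~\cite{Mihail} and Fill~\cite{Fill}. Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis~\cite{NOOT} used it for distributed averaging, writing the loss as a sum of squared differences as we do. Our contribution is to choose variables and weights for which this method applies directly to MDFU.

\section{MDFU}
\label{sec:mdfu}

Put $p_{ij}=1/(2D_{ij})$ for $(i,j)\in E$. For each neighbor $j$, node $i$ stores an inflow $F_{in}(j)$, initially $0$, and an outflow $F_{out}(j)$, initially $p_{ij}v_i$. In every round of MDFU~\cite[Algorithm~1]{MDFU}, node $i$ does the following.
\begin{enumerate}
\item It sends $F_{out}(j)$ to each $j\in N_i$.
\item It overwrites $F_{in}(j)$ with the message from $j$, for each $j$ whose message arrives.
\item It sets $e_i\leftarrow v_i+\sum_{j\in N_i}(F_{in}(j)-F_{out}(j))$.
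\item It adds $p_{ij}e_i$ to $F_{out}(j)$ for each $j\in N_i$.
\end{enumerate}

Let $p_{ii}=1-\sum_{j\in N_i}p_{ij}$, and let $p_{ij}=0$ for all remaining pairs. The matrix $\mathbf P=(p_{ij})$ is symmetric and stochastic, and $p_{ii}\ge1/2$. Its \defn{conductance} is\footnote{This is $\Phi(G)$ in~\cite{MDFU}, taken from~\cite{SJ}. The range ``$i,j\in S$'' printed in the definition in~\cite{MDFU} is a misprint for $i\in S$, $j\notin S$.}
\[
\Phi=\min_{S\subset V,\ 0<|S|\le n/2}\ \frac1{|S|}\sum_{i\in S,\,j\notin S}p_{ij}.
\]
Taking a single node for $S$ shows that $\Phi\le1/2$. Below, $\sum_E$ denotes a sum over all ordered pairs $(i,j)\in E$.

We quote one result, which~\cite{MDFU} also uses. \defn{Cheeger's inequality} states that an irreducible symmetric stochastic matrix of conductance $\phi$ has second largest eigenvalue at most $1-\phi^2/2$ (see~\cite{SJ} and~\cite[Theorem~13.10]{LP}). The matrix $2\mathbf P-\mathbf I$ is of this kind and has conductance $2\Phi$, so the second largest eigenvalue of $\mathbf P$ is at most $1-\Phi^2$. Equivalently, every vector $(x_j)_{j\in V}$ with arithmetic mean $m$ satisfies
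\begin{equation}
\label{eq:cheeger}
\Phi^2\sum_j(x_j-m)^2\le\frac12\sum_E p_{ij}(x_i-x_j)^2.
\end{equation}

\subsection{Convergence Rate for $0\le f<1$}

\parhead{The expected estimates as an averaging process}
Let $x_i(r)=\Ex(e_i(r))$ and $\kappa=f/(1-f)$. We omit the argument $r$, and mark the values at round $r+1$ with a prime. Define a moving average of the past values of $x_i$ by $w_i(0)=0$ and
\begin{equation}
\label{eq:w}
w_i'=(1-f)x_i+fw_i.
\end{equation}
The first lemma rests on the fact that $\kappa p_{ij}w_i$ is the expected undelivered flow on the edge $(i,j)$.

\begin{lemma}
\label{lem:mean}
For every $r\ge0$ and every node $j$,
\begin{equation}
\label{eq:x}
x_j'=p_{jj}x_j+\sum_{i\in N_j}p_{ij}\bigl((1-f)x_i+fw_i\bigr).
\end{equation}
Moreover, $\sum_jx_j+\kappa\sum_Ep_{ij}w_i=n\avg$ for every $r\ge0$.
\end{lemma}

\begin{proof}
Let the \defn{backlog} $b_{ij}(r)$ be the value sent from $i$ to $j$ in round $r$, minus the inflow from $i$ stored at $j$ after that round, with $b_{ij}(0)=0$. In round $r+1$, the message from $i$ exceeds the stored inflow by $b_{ij}(r)+p_{ij}e_i(r)$. If the message is lost, this amount is the new backlog. Otherwise it is delivered and the new backlog is $0$. By steps 3 and 4, $e_j(r+1)$ equals $p_{jj}e_j(r)$ plus the amounts delivered to $j$. In particular, the estimates and backlogs always add up to $n\avg$.

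Suppose that $\Ex(b_{ij}(r))=\kappa p_{ij}w_i$, as is true for $r=0$. Then the amount above has expectation $p_{ij}(\kappa w_i+x_i)=p_{ij}w_i'/(1-f)$, and it is independent of the losses in round $r+1$. Hence the expected new backlog is $\kappa p_{ij}w_i'$, and the expected delivery is $p_{ij}w_i'$. Both claims follow by induction.
\qed
\end{proof}

\parhead{The decay of the variance}
Consider the weighted sum of squares
\[
\Psi_r(t)=\sum_j(x_j-t)^2+\kappa\sum_Ep_{ij}(w_i-t)^2.
\]
It is smallest when $t$ is the corresponding weighted mean. By Lemma~\ref{lem:mean}, that mean is the same in every round, namely
\begin{equation}
\label{eq:c}
c=\frac{\avg}{1+\kappa a},\qquad\text{where } a=\frac1n\sum_Ep_{ij}\le\frac12.
\end{equation}
The second lemma uses convexity to bound the decrease of $\Psi_r(c)$ in one round, and Cheeger's inequality to compare that decrease with $\Psi_r(c)$.

\begin{lemma}
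\label{lem:decay}
For every $r\ge0$, we have $\Psi_{r+1}(c)\le\bigl(1-(1-f)^2\Phi^2\bigr)\Psi_r(c)$.
\end{lemma}

\begin{proof}
Both~\eqref{eq:w} and~\eqref{eq:x} are convex combinations, and any convex combination $z=\sum_k\alpha_kz_k$ satisfies
\[
(z-c)^2=\sum_k\alpha_k(z_k-c)^2-\sum_{k<l}\alpha_k\alpha_l(z_k-z_l)^2.
\]
For~\eqref{eq:w}, discard the last sum. For~\eqref{eq:x}, keep only the pairs that contain the term $x_j$, whose weight is $p_{jj}\ge1/2$. With $s_i=(1-f)(x_i-c)^2+f(w_i-c)^2$, this gives
\[
(w_i'-c)^2\le s_i,\qquad
\sum_j(x_j'-c)^2\le\sum_jp_{jj}(x_j-c)^2+\sum_Ep_{ij}s_i-R,
\]
where
\[
R=\frac{1-f}2\sum_Ep_{ij}(x_i-x_j)^2+\frac f2\sum_Ep_{ij}(w_i-x_j)^2.
\]
Since $(1+\kappa)s_i=(x_i-c)^2+\kappa(w_i-c)^2$ and the rows of $\mathbf P$ sum to $1$,
\[
\Psi_{r+1}(c)\le\sum_jp_{jj}(x_j-c)^2+(1+\kappa)\sum_Ep_{ij}s_i-R=\Psi_r(c)-R.
\]

To bound $R$ from below, let $m=\sum_jx_j/n$. From $(w_i-m)^2\le2(w_i-x_j)^2+2(x_j-m)^2$ and $\sum_{i\in N_j}p_{ij}\le1/2$, we obtain
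\[
(1-f)\Psi_r(c)\le(1-f)\Psi_r(m)\le\sum_j(x_j-m)^2+2f\sum_Ep_{ij}(w_i-x_j)^2.
\]
Multiply by $(1-f)\Phi^2$. On the right, apply~\eqref{eq:cheeger} to the first term and $(1-f)\Phi^2\le1/4$ to the second. The result is $(1-f)^2\Phi^2\Psi_r(c)\le R$, as required.
\qed
\end{proof}

Iterating the lemma gives both the limit and the rate.

\begin{theorem}
\label{thm:rate}
Let MDFU run with real inputs $\mathbf v=(v_i)_{i\in V}$ and loss probability $0\le f<1$, and let $c$ be given by~\eqref{eq:c}. For every node $i$ and every round $r\ge0$,
\[
|\Ex(e_i(r))-c|\le\|\mathbf v\|_2\,\exp\bigl(-(1-f)^2\Phi^2r/2\bigr).
\]
\end{theorem}

\begin{proof}
We have $(x_i-c)^2\le\Psi_r(c)$ and $\Psi_0(c)\le\Psi_0(0)=\|\mathbf v\|_2^2$. Apply Lemma~\ref{lem:decay} $r$ times and use $1-y\le e^{-y}$.
\qed
\end{proof}

\subsection{Convergence Time for $f>0$}

We now deduce~\cite[Theorem~2]{MDFU}. Write $\Lambda=\ln\bigl((2\Delta e)^3\bigr)$, and note that $\Lambda^2\ge21$.\footnote{This quantity is written $\ln(2\Delta e)^3$ in~\cite{MDFU}. The inequality $\Lambda^2\ge21$, which is all we use, also holds if that is read as $(\ln(2\Delta e))^3$.}

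\begin{theorem}
\label{thm:main}
Let MDFU run with nonnegative inputs and loss probability $0<f\le1/\Lambda$. Put
\[
q=\begin{cases}
1/e&\text{if } f\le1/(e(2\Delta e)^e),\\[2pt]
f\bigl(\sqrt{4\Lambda/f-3}-1\bigr)/2&\text{otherwise.}
\end{cases}
\]
For $0<\xi<1$, put $r_c=2\ln(n/\xi)/\Phi^2$. Then every node $i$ and every round $r\ge r_c/(1-q)$ satisfy
\[
(1-\xi)(1-f)\avg\le\Ex(e_i(r))\le(1+\xi)\avg.
\]
\end{theorem}

\begin{proof}
First, $4f\le q<1$. In the first case this holds because $(2\Delta e)^e>4$. In the second, $\Lambda/f\ge\Lambda^2\ge21$ gives $q\ge4f$, and $q^2+fq+f^2=f\Lambda\le1$ gives $q<1$.

It follows that $(1-f)^2\ge(1+2f)(1-4f)\ge(1+2f)(1-q)$. Since $\|\mathbf v\|_2\le n\avg$ and $\xi/n\le1/2$, Theorem~\ref{thm:rate} yields
\[
|\Ex(e_i(r))-c|\le n\avg\,(\xi/n)^{1+2f}\le4^{-f}\xi\avg\le(1-f)\xi\avg.
\]
The last step holds because $4^{-f}$ is convex and agrees with $1-f$ at $f=0$ and $f=1/2$. Finally,~\eqref{eq:c} gives $(1-f)\avg=\avg/(1+\kappa)\le c\le\avg$, and both bounds follow.
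\qed
\end{proof}

\parhead{The probability clause}
In~\cite{MDFU} the conclusion is asserted with probability at least $1-1/n$. As $\Ex(e_i(r))$ is a number, Theorem~\ref{thm:main} gives it with certainty, for all $\xi$, $i$, and $r$ at once.

The clause cannot be read as a guarantee for the realized estimates, because that statement is false. Take a cycle with all inputs equal to $1$, any $f$ allowed by the theorem, $n>2/f^2$, and $\xi=1/10$. The band then lies inside $[0.6,1.1]$. With probability $f^2$, both messages to node $i$ are lost in round $r+1$, and then $e_i(r+1)=e_i(r)/2$. So in one of the rounds $r$ and $r+1$, the estimate of $i$ is outside the band with probability at least $f^2/2>1/n$.

\parhead{Other loss rates and the bias}
For nonnegative inputs and any $0\le f<1$, Theorem~\ref{thm:rate} gives $|\Ex(e_i(r))-c|\le(1-f)\xi\avg$, and hence the same band, as soon as
\[
r\ge\frac{2}{(1-f)^2\Phi^2}\,\ln\frac{n}{(1-f)\xi}.
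\]
At $f=0$ this is the lossless bound of~\cite[Theorem~1]{MDFU}. For $\avg\ne0$, the limiting relative bias of the expected estimates is exactly $1-c/\avg=af/(1-f+af)$. This agrees with the simulations of~\cite{MDFU}, in which the bias is nearly proportional to $f$ at small loss rates.

\end{document}
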